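# A Short Proof That Robust Statistics Can Be Estimated in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chien, Ligett and McGregor showed that robust location M-estimators, L-estimators and R-estimators can be approximated to additive error $\epsilon$ from a stream of i.i.d. samples, using space about $\log(1/\epsilon)$. Their proof analyzes six algorithms, among them three binary searches. We derive all four of their estimation theorems from one short lemma about random search. The idea is to draw candidates from a distribution that dominates the variation of the objective. In the coordinate given by that distribution's cdf, the objective is Lipschitz and the candidates are uniform, so it is enough to keep the best one. The argument also removes a distribution-dependent parameter from the space bound for R-estimators.

**Keywords:** data streams, robust statistics, random search

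## 1 Introduction

Suppose that independent samples from an unknown distribution $F$ on the real line arrive one at a time, and that we want a statistic $T(F)$ to within $\epsilon$. When $T$ is robust, we can store about $\epsilon^{-2}$ samples and evaluate $T$ on them. The main result of Chien, Ligett and McGregor [6] is that logarithmic space is enough for the three classical families of M-, L- and R-estimators.

Much of their proof is spent locating the answer on an unbounded line. For non-redescending M-estimators and for R-estimators, they run a binary search with samples as pivots, and need a second phase once the current interval is too light to sample. The R-estimator search also needs a procedure that estimates the composition of many approximate quantile slices. Redescending M-estimators require yet another method. This prompts a question:

*Can one search procedure, with one analysis, serve all of these estimators?*

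We show that it can. The rest of this section describes the results, their relation to earlier work, and the model.

### 1) Robust Statistics

Let $T$ be $(\sigma,\tau)$-robust at $F$ (Definition 2.1), and let $0<\epsilon\le\sigma\tau$. For each class we approximate $T(F)$ to within $\epsilon$ with probability at least $1-\delta$, using
$$O\big(\log K+\log\log\tfrac1\delta\big)\ \text{space and}\ \operatorname{poly}\big(K,\log\tfrac1\delta\big)\ \text{samples}. \tag{$*$}$$
The implied constants are absolute, and $K$ is as follows.

| Class | $K$ | Space stated in [6] | Proved here in |
|---|---|---|---|
| Non-redescending M | $\tau/\epsilon$ | $\tilde O(\log K\log\log\frac1\delta)$, Theorem 3.3 | Theorem 3.2 |
| Redescending M | $\frac{\tau\lvert\rho\rvert}{\epsilon\gamma(\epsilon/2)}$ | $\tilde O(\log K\log\log\frac1\delta)$, Theorem 3.8 | Theorem 3.3 |
| L | $\tau/\epsilon$ | $\tilde O(\log K\log\log\frac1\delta)$, Theorem 4.1 | Theorem 4.1 |
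| R | $\tau/\epsilon$ | $\tilde O(\log K\log\log\frac C\delta)$, Theorem 5.2 | Theorem 5.1 |

The quantities $|\rho|$ and $\gamma$ describe the loss function (Section 3.2). The parameter $C$, which we do not need, is the length of the longest interval around $T(F)$ of mass at most $\epsilon/\tau$.

Thus a different algorithm meets every guarantee stated in these four theorems. Those statements ask for polynomially many samples in the two M-estimator cases and do not bound the samples in the other two. We do not optimize the polynomials, and binary search gives smaller exponents where it applies. The property testing results in [6, Section 6] are independent of these theorems and are not treated here.

### 2) Earlier Work

Keeping the best of many random candidates is an old method [5]. Its closest relative here is Algorithm 3 of [6], which handles redescending estimators by trying samples shifted along a precomputed grid. Our contribution is a rule for choosing candidates, condition (2) below, under which the method covers every class, together with a score that makes it apply to R-estimators.

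Our uses of robustness adapt the mass-moving arguments in Lemmas 3.4, 3.9 and 5.5 of [6]. The reduction from L-estimators to quantiles is also theirs, although we no longer need the selection algorithm of Guha and McGregor [8]. Whatever we use from [6] is proved again below.

Several smaller ingredients are also known. Adding noise to break ties is standard, and the link between monotone M-estimators and medians of noisy samples appears in the smoothed median of [9]. It is classical that signed-rank statistics change only at pairwise averages of the data [3, 10]. Holding one sample while counting over later ones goes back to Alon, Matias and Szegedy [2], and was used for i.i.d. streams by Acharya et al. [1].

Later work has studied high-dimensional robust estimation in streams [7] and many other inference problems with limited memory [4]. We know of no other proof of the four theorems.

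### 3) Data Streams

As in [6], a stored real number costs unit space and a counter costs the logarithm of its largest value. We keep $O(1)$ reals and use them only for samples, candidates, scores and running sums. The algorithm may draw uniform random numbers, as in [6, footnote 10]. It may also evaluate quantities that depend only on the estimator, namely its defining function, that function's generalized inverse, and its integrals over intervals. These play the role of the values $\xi_j$, $h_k$ and $a_k$ in [6].

**Notation:** We identify a distribution with its cdf, and call it continuous if it has no atoms. The point mass at $z$ is $\Delta_z$, and the empirical distribution of $x_1,\dots,x_m$ is $\frac1m\sum_i\Delta_{x_i}$. Logarithms inside asymptotic bounds are taken to be at least 1.

## 2 Robust Statistics: Background and Preliminaries

An estimator is a real-valued functional $T$ of distributions. Its stability is measured in the Lévy distance
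$$d(F,G)=\inf\{t>0: F(x-t)-t\le G(x)\le F(x+t)+t\ \text{ for all }x\}.$$

**Definition 2.1** ([6])**.** *$T$ is $(\sigma,\tau)$-robust at $F$ if $|T(G)-T(F)|\le\tau\,d(F,G)$ whenever $d(F,G)\le\sigma$.*

Throughout the paper, $T$ is $(\sigma,\tau)$-robust at $F$, $0<\epsilon\le\sigma\tau$ and $0<\delta<1$. To *estimate* $T(F)$ means to output a value within $\epsilon$ of it with probability at least $1-\delta$. Put
$$\theta=T(F),\qquad \eta=\frac{\epsilon}{2\tau}.$$
We may assume $\epsilon<\tau$. Otherwise $\sigma\ge1$, and since $d\le1$ always, the value of $T$ at any fixed distribution is a correct answer.

We add independent uniform noise from $[-\eta,\eta]$ to every incoming sample. The noisy samples, written $X,X_1,X_2,\dots$, have a continuous distribution $F_*$ with $F(x-\eta)\le F_*(x)\le F(x+\eta)$. Call $G$ *near* if $\sup_x|G(x)-F_*(x)|\le\eta$. The definitions give
$$G\text{ near}\ \Longrightarrow\ d(F,G)\le\eta\ \Longrightarrow\ |T(G)-\theta|\le\epsilon/2. \tag{1}$$
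In particular, the mixture $(1-\eta)F_*+\eta Q$ is near for every distribution $Q$.

### 2.1 Preliminary Results

We use two standard inequalities.

- *Hoeffding* [11]: the average of $n$ independent variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.
- *Dvoretzky–Kiefer–Wolfowitz*, with Massart's constant [12]: the empirical cdf of $m$ independent samples differs somewhere from the true cdf by more than $t$ with probability at most $2e^{-2mt^2}$.

The search procedure takes two samplers. One draws a real *candidate* $Y$. The other, given $u\in\mathbb R$, draws a *score* $W(u)\in[-1,1]$. Every call uses fresh samples and fresh randomness. The parameters satisfy $\lambda\ge1$ and $0<g\le1$.

> **Algorithm 1** Search$(Y,W;\lambda,g,\delta)$
>
> Set $N=\lceil\frac{4\lambda}{g}\ln\frac2\delta\rceil$ and $n=\lceil\frac{32}{g^2}\ln\frac{4N}\delta\rceil$.
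>
> **repeat** $N$ times: draw a candidate $u$, average $n$ draws of $W(u)$, and retain $u$ if this average is the smallest so far in absolute value.
>
> Output the last candidate retained.

Apart from the samplers, the algorithm stores $O(1)$ reals and two counters. Its space is therefore $O(\log\frac\lambda g+\log\log\frac1\delta)$, and it makes $N(n+1)=\operatorname{poly}(\frac\lambda g,\log\frac1\delta)$ calls.

**Lemma 2.2.** *Let $\varphi(u)=\mathbb E\,W(u)$. Suppose that $Y$ has a continuous distribution and*
$$|\varphi(v)-\varphi(u)|\le\lambda\Pr[u\le Y\le v]\qquad\text{for all }u<v. \tag{2}$$
*Then with probability at least $1-\delta$, the output $\hat u$ of Algorithm 1 satisfies $|\varphi(\hat u)|<\inf|\varphi|+g$. In particular, the algorithm estimates $T(F)$ if*
$$\varphi(u)\ge g\ \text{ for }u<\theta-\epsilon,\qquad \varphi(u)\le-g\ \text{ for }u>\theta+\epsilon. \tag{3}$$

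*Proof.* Fix $u_0$ with $|\varphi(u_0)|<\inf|\varphi|+g/4$, and let $H$ be the cdf of $Y$. Since $H(Y)$ is uniform on $[0,1]$, it lies within $g/(4\lambda)$ of $H(u_0)$ with probability at least $g/(4\lambda)$. In that event (2) gives $|\varphi(Y)|<\inf|\varphi|+g/2$. The probability that no candidate is this good is at most $e^{-Ng/(4\lambda)}\le\delta/2$.

By Hoeffding's inequality, all $N$ averages are within $g/4$ of their means, except with probability $2Ne^{-ng^2/32}\le\delta/2$. Then $|\varphi(\hat u)|$ exceeds the value at the best candidate by at most $g/2$, which proves the first claim.

By (2), $\varphi$ is continuous. Under (3) it therefore has a zero, so $|\varphi(\hat u)|<g$, and (3) forces $|\hat u-\theta|\le\epsilon$. ∎

## 3 M-estimators

A location M-estimator is a zero or a minimizer of a function $u\mapsto\int f(x-u)\,dF(x)$. The natural score is $f(X-u)$. The matching candidate is a sample shifted by a random offset, drawn according to the variation of $f$.

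**Lemma 3.1.** *Let $f$ be odd or even, and nondecreasing on $[0,\infty)$ with $f(0)=0$ and $f(\infty)=1$. Let $Z=\pm\inf\{z\ge0:f(z)\ge V\}$, where $V$ is uniform on $(0,1)$ and the sign is an independent fair coin. Then $Y=X-Z$ has a continuous distribution, and (2) holds for $W(u)=f(X-u)$ with $\lambda=2$.*

*Proof.* Continuity holds because $X$ is continuous and independent of $Z$. We claim that
$$|f(t)-f(s)|\le2\Pr[s\le Z\le t]\qquad\text{for all }s<t.$$
If $0\le s<t$, then $Z\in[s,t]$ whenever the sign is $+$ and $f(s)<V\le f(t)$, which gives the claim. The case $s<t\le0$ is symmetric. If $s<0<t$, split the interval at $0$ and note that the two events used have opposite signs, so they are disjoint. Now condition on $X$, set $s=X-v$ and $t=X-u$, and take expectations. ∎

### 3.1 Non-redescending M-estimators

Let $\psi$ be odd, bounded, nondecreasing and not identically zero, and put $\Psi_G(u)=\int\psi(x-u)\,dG(x)$. The estimator $T(G)$ is a zero of the nonincreasing function $\Psi_G$, or the point where it changes sign if it has no zero. The median and Huber's estimator are examples.

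**Theorem 3.2.** *If $T$ is a non-redescending location M-estimator, then $T(F)$ can be estimated within the bounds $(*)$ for $K=\tau/\epsilon$.*

*Proof.* Rescale so that $\sup\psi=1$, and use the samplers of Lemma 3.1 with $f=\psi$. Then $\varphi=\Psi_{F_*}$.

Let $u>\theta+\epsilon$, and let $G=(1-\eta)F_*+\eta Q$, where $Q$ is the distribution of $X+z$. By (1) we have $T(G)<u$, so
$$0\ge\Psi_G(u)=(1-\eta)\varphi(u)+\eta\,\varphi(u-z).$$
As $z\to\infty$, $\varphi(u-z)\to1$. Hence $\varphi(u)\le-\eta$. For $u<\theta-\epsilon$, letting $z\to-\infty$ gives $\varphi(u)\ge\eta$ in the same way. This is (3) with $g=\eta$, and Lemma 2.2 applies. ∎

### 3.2 Redescending M-estimators

Here $T(G)$ is a global minimizer of $R_G(u)=\int\rho(x-u)\,dG(x)$. The loss $\rho$ is bounded, continuous, nonconstant, even, and nondecreasing on $[0,\infty)$. The last two properties express the assumption in [6] that $\psi=\rho'$ is odd and is nonnegative on $[0,\infty)$. Following [6], write
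$$|\rho|=\sup_x|\rho(x)|,\qquad \gamma(t)=\sup_z|\rho(z+t)-\rho(z)|.$$
For $t>0$ we have
$$\gamma(t)=\sup_{b\ge0}\big(\rho(b+t)-\rho(b)\big). \tag{4}$$
Indeed, intervals to the left of $0$ can be reflected, and across an interval of length $t$ containing $0$ the loss changes by at most $\rho(t)-\rho(0)$.

**Theorem 3.3.** *If $T$ is a redescending location M-estimator, then $T(F)$ can be estimated within the bounds $(*)$ for $K=\frac{\tau|\rho|}{\epsilon\gamma(\epsilon/2)}$.*

*Proof.* Subtract $\rho(0)$ and rescale so that $\sup\rho=1$. This leaves $T$ unchanged and divides $\gamma$ by at most $2|\rho|$. In the new units, $g=\eta\,\gamma(\epsilon/2)$ is therefore at least $1/(4K)$. Use the samplers of Lemma 3.1 with $f=\rho$, so that $\varphi=R_{F_*}\ge0$. By Lemma 2.2, it is enough to show that $\varphi(u)\ge\inf\varphi+g$ whenever $|u-\theta|>\epsilon$.

Suppose $u>\theta+\epsilon$. For $b\ge0$, let $G=(1-\eta)F_*+\eta\Delta_{u+b}$ and $y=T(G)$. By (1), $u-y>\epsilon/2$. Since $y$ minimizes $R_G$,
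$$\begin{aligned}
0\le R_G(u)-R_G(y)&=(1-\eta)\big(\varphi(u)-\varphi(y)\big)-\eta\big(\rho(b+u-y)-\rho(b)\big)\\
&\le\varphi(u)-\inf\varphi-\eta\big(\rho(b+\epsilon/2)-\rho(b)\big).
\end{aligned}$$
Taking the supremum over $b$ and using (4) gives the required gap. For $u<\theta-\epsilon$, put the point mass at $u-b$ instead. ∎

## 4 L-estimators

An L-estimator has the form $T(G)=\int G^{-1}(t)\,d\mu(t)$, where $G^{-1}(t)=\sup\{x:G(x)<t\}$ and $\mu$ is a finite signed measure on $(0,1]$. In [6], $\mu$ is given by a normalized weight function $h$, which may include point masses. Trimmed means and the interquartile distance are examples.

**Theorem 4.1.** *If $T$ is an L-estimator, then $T(F)$ can be estimated within the bounds $(*)$ for $K=\tau/\epsilon$.*

*Proof.* For $t\in(0,1)$, take $Y=X$ and $W(u)=\mathbf 1[X\le u]-t$. Then $\varphi=F_*-t$ satisfies (2) with $\lambda=1$, and $\inf|\varphi|=0$.

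Let $m=\lceil1/\eta\rceil$. For $k=1,\dots,m$ in turn, run Algorithm 1 with $t=(k-\frac12)/m$, $g=1/(2m)$ and failure probability $\delta/m$, and call the result $x_k$. Maintain only the running sum of the terms $\mu\big((\frac{k-1}m,\frac km]\big)\,x_k$, and output the total.

With probability at least $1-\delta$, we have $\frac{k-1}m<F_*(x_k)<\frac km$ for all $k$. Then $x_1<\dots<x_m$, and their empirical distribution $G$ is everywhere within $1/m\le\eta$ of $F_*$. Since $G^{-1}=x_k$ on $(\frac{k-1}m,\frac km]$, the output equals $T(G)$. By (1), it is within $\epsilon$ of $\theta$. ∎

## 5 R-estimators

Let $a$ be an integrable function on $[0,1]$ with $a(1-t)=-a(t)$, $a\ge0$ on $(\frac12,1]$, and $|a|:=\int_{1/2}^1a>0$. We do not assume that $a$ is bounded or monotone. For a continuous distribution $G$, let $G^u(x)=\frac12\big(1+G(x)-G(2u-x)\big)$ be its symmetrization about $u$, and put
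$$S_G(u)=\int a\big(G^u(x)\big)\,dG(x).$$
When $G$ has atoms, $a$ is averaged over each jump of the symmetrization. The R-estimator $T(G)$ is a zero of $S_G$. If there are several zeros, each is an admissible value and robustness applies to each, as it does in [6, Lemma 5.5].

**Theorem 5.1.** *If $T$ is an R-estimator, then $T(F)$ can be estimated within the bounds $(*)$ for $K=\tau/\epsilon$.*

We never approximate $S_F$ itself. Our score is a single term of a finite signed-rank sum, which can be computed from one stored sample by counting.

Let $m$ be the least positive integer with $2e^{-m\eta^2/2}\le\frac1{4m}$. Then $m=O(\eta^{-2}\log\frac1\eta)$ and $1/m\le\eta/2$. Cut $[\frac12,1]$ into equal consecutive intervals $J_1,\dots,J_m$, and set $w_k=\frac1{|a|}\int_{J_k}a$. These weights are nonnegative and sum to 1. For points $x_1,\dots,x_m$ and a center $u$, define
$$r_i=\#\{j:|x_j-u|\le|x_i-u|\},\qquad s=\sum_{i=1}^m w_{r_i}\operatorname{sign}(x_i-u).$$
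We first record what robustness says about this sum.

**Lemma 5.2.** *Suppose that $x_1,\dots,x_m$ have distinct nonzero distances from $u$ and that their empirical distribution is near. Then $s\ge0$ if $u<\theta-\epsilon$, and $s\le0$ if $u>\theta+\epsilon$.*

*Proof.* Form $G$ by spreading the mass $1/m$ at each $x_i$ uniformly over $[x_i-\kappa,x_i+\kappa]$. Choose $0<\kappa\le\eta$ so that these intervals and their reflections about $u$ are all disjoint. Then $d(F,G)\le2\eta\le\sigma$, so every zero of $S_G$ is within $\epsilon$ of $\theta$.

On the $i$th interval, $dG=2\,dG^u$, and $G^u$ runs through $J_{r_i}$ if $x_i>u$ and through $1-J_{r_i}$ otherwise. Hence $S_G(u)=2|a|s$. Likewise, $S_G$ equals $2|a|$ to the left of the support of $G$ and $-2|a|$ to its right.

The function $S_G$ is continuous. For continuous $a$, this follows from bounded convergence. The general case follows by approximation in $L^1$: since $dG\le2\,dG^v$ for every $v$, replacing $a$ by $\tilde a$ changes $S_G$ uniformly by at most $2\int_0^1|a-\tilde a|$.

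So $s<0$ gives a zero to the left of $u$, which is impossible if $u<\theta-\epsilon$. The other case is symmetric. ∎

*Proof of Theorem 5.1.* Apply the definitions above to samples $X_1,\dots,X_m$, and take
$$W(u)=w_{r_1}\operatorname{sign}(X_1-u),\qquad Y=\tfrac12(X_1+X_I),$$
where $I$ is uniform on $\{1,\dots,m\}$. To draw $W(u)$, store $X_1$ and count $r_1$ as the other samples pass. Each sampler uses at most $m$ samples and $O(\log m)$ space, and $Y$ has a continuous distribution.

For fixed samples, $W$ is constant on any interval that contains none of the $m$ points $\frac12(X_1+X_j)$. Since $|W|\le1$, a union bound gives (2) with $\lambda=2m$.

To check (3), fix $u<\theta-\epsilon$. By symmetry among the samples, $\mathbb E\,s=m\varphi(u)$. The distances from $u$ are almost surely distinct and nonzero. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical cdf is everywhere within $\eta/2$ of $F_*$, except with probability $p\le\frac1{4m}$. Outside this exceptional event it is near, and it stays near if any one sample is moved.

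In that case Lemma 5.2 gives $s\ge0$. The positive terms of $s$ thus total at least $\frac12$, so one of them is at least $\frac1{2m}$. Reflect the corresponding sample about $u$. No rank changes, so $s$ drops by at least $\frac1m$, yet by Lemma 5.2 it remains nonnegative. The original sum therefore satisfies $s\ge\frac1m$. Since $s\ge-1$ always,
$$m\varphi(u)\ge\frac{1-p}m-p\ge\frac1{2m}.$$
The case $u>\theta+\epsilon$ is the same with signs reversed. So (3) holds with $g=\frac1{2m^2}$, and Lemma 2.2 applies. As $m$ and $\lambda/g=4m^3$ are polynomial in $\tau/\epsilon$, the bounds $(*)$ follow. ∎
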